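\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\x}{\mathbf x}\newcommand{\X}{\mathbf X}\newcommand{\w}{\mathbf w}
\newcommand{\z}{\mathbf z}\newcommand{\uu}{\mathbf u}\newcommand{\kk}{\mathbf k}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bK}{\mathbf K}
\newcommand{\E}{\mathbb E}\newcommand{\cH}{\mathcal H}\newcommand{\cX}{\mathcal X}
\newcommand{\ii}{\mathrm i}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Gaussian process networks with graded variances:\\ minimax rates and saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
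\maketitle

\begin{abstract}
A one-layer Gaussian process network (GNet) with Mat\'ern-$\nu$ neurons and $p$ inputs is known to attain the Sobolev rate $n^{-2s/(2s+p)}$ for $\nu\le s\le\nu+p/2$, up to an optimization error. We prove this rate for $0<s<p\nu+(p+1)/2$, with no optimization error and with noise of finite variance. The estimator chooses among $\mathcal O(\log n)$ explicit GNets whose neuron variances are graded across scales. When its parameters are learned, the GNet also adapts to anisotropic, mixed and multi-index smoothness in unknown coordinates. Conversely, for $s>p\nu+p$ the oracle risk of the posterior mean misses the minimax rate at every width. If the input density is only bounded above, the threshold is exactly $p\nu+p/2$.
\end{abstract}

\section{Introduction}

The smoothness of a kernel limits how much smoothness a Gaussian process (GP) predictor can exploit \cite{li2023}. Fast state-space computation, on the other hand, favors kernels of low order. The Gaussian process network (GNet) of Gu \cite{gu2026} sums such kernels over one-dimensional projections of the input, as do the projected additive models in \cite{delbridge2020,chen2020}. How smooth can a function be before a GNet with a fixed neuron kernel stops learning it at the optimal rate? We show that the limit grows like the product of the input dimension $p$ and the kernel smoothness $\nu$, whereas the available guarantee grows like their sum.

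That guarantee is Theorem 4.3 of \cite{gu2026}, and we know of no later improvement. For Gaussian noise and $\nu\le s\le\nu+p/2$, it bounds the risk over an $H^s$ ball by the minimax rate $n^{-2s/(2s+p)}$ \cite{stone1982} plus the error made in solving a nonconvex training problem. The index $\nu+p/2$ is familiar from ridge approximation. It appears in Petrushev's lifting theorem \cite{petrushev1998} and in the Sobolev rates of ReLU$^k$ networks with $k=\nu-1/2$ \cite{mao2024}. On the sphere, it is the saturation order of such networks with antipodally quasi-uniform parameters \cite{mao2025}. Siegel and Xu \cite{siegel2022} obtained faster approximation of very smooth spectral Barron functions by a multiscale allocation of knots. Our construction follows their principle of resolving low frequencies more finely. For a posterior mean, however, neither the knots nor the coefficients can be chosen, so the allocation has to be produced by the prior variances.

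Our first contribution is the minimax rate for
\[
0<s<p\nu+\frac{p+1}{2}.
\]
With $\nu=5/2$ and $p=8$, the range $[2.5,6.5]$ becomes $(0,24.5)$. The estimator does not know $s$, requires $\mathcal O(\log n)$ linear solves, and has no optimization error. The estimator of \cite{gu2026}, left unchanged, satisfies its original bound on the part $s\ge\nu$ of this range. The final half derivative comes from a superconvergence inequality. In the general theory of superconvergence \cite{schaback2018,karvonen2025}, the target must lie in the range of a power of the kernel operator. Our inequality asks only for Sobolev smoothness, although the native space of a GNet is not a Sobolev space.

Our second contribution replaces the Sobolev ball by classes defined through arbitrary downward closed sets of frequencies, in unknown orthogonal coordinates. A single GNet estimator attains the usual rates for anisotropic, mixed and multi-index smoothness, up to its optimization error. Our third contribution is a pair of lower bounds that hold uniformly over widths, directions, ranges and variances. They determine the largest admissible smoothness to within $(p-1)/2$ in the setting of \cite{gu2026}, and exactly when the input density is only bounded above.

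Section \ref{sec:model} constructs the networks and describes their training. Section \ref{sec:theory} states the upper and lower bounds, and Section \ref{sec:conclusion} lists what remains open. All proofs are in the Supplementary Material at the end of the article.

\section{Gaussian process networks with graded variances}
\label{sec:model}

Let $\cX=[-1,1]^p$ with $p\ge2$. We observe $n$ i.i.d.\ pairs with $Y_i=f_0(\X_i)+\varepsilon_i$, where $\X_i$ has law $P$ and density $p_X$ on $\cX$, and $\|f_0\|_\infty\le f_{0,\max}$. As in \cite{gu2026}, they are divided into a model-building sample $\mathcal D_B$ and a validation sample $\mathcal D_V$, of sizes $n_B\asymp n_V\asymp n$. The norms of $L_2(P)$ and $L_2(\cX,d\x)$ are $\|\cdot\|_P$ and $\|\cdot\|_2$. The positive constants $c$ and $C$ may change between lines, and never depend on $n$ or on the network.

Fix an integer $q\ge1$ and put $\nu=q-1/2$. The Mat\'ern correlation $c_\beta$ on $\mathbb R$ has spectral density proportional to $(2\nu\beta^2+\omega^2)^{-q}$. A parameter $\vartheta\in\Theta$ consists of a width $d$, directions $\w_j\in\mathbb S^{p-1}$, inverse ranges $\beta_j\in[\beta_{\min},\beta_{\max}]\subset(0,\infty)$, a probability vector $(\tau_j)_{j\le d}$, and $\lambda\in(0,1]$. We work with the variances $v_j=\tau_j/\lambda$, which can be any nonnegative numbers with sum $1/\lambda\ge1$. The kernel and the posterior mean are
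\begin{equation}
K(\x,\x')=\sum_{j=1}^d v_jc_{\beta_j}(\w_j^T\x,\w_j^T\x'),\qquad
\tilde f_\vartheta(\x)=\mathbf r(\x)^T(\bK^B+n_B\bI)^{-1}\mathbf Y^B,
\label{equ:pm}
\end{equation}
where $\bK^B$ and $\mathbf r(\x)$ are the Gram matrix and cross-kernel vector of $K$ on $\mathcal D_B$. Clipping $\tilde f_\vartheta$ to $[-f_{\max},f_{\max}]$, for a fixed $f_{\max}>f_{0,\max}$, gives the estimator $\hat f_\vartheta$ of \cite{gu2026}.

The reproducing kernel Hilbert space of $c_\beta$ is $H^q(\mathbb R)$, with a norm $\|\cdot\|_\beta$ equivalent to the usual one uniformly in $\beta$. The space $\cH$ of $K$ on $\cX$ has squared norm $\|h\|_\cH^2=\min\sum_j\|g_j\|_{\beta_j}^2/v_j$, over all representations $h(\x)=\sum_jg_j(\w_j^T\x)$ \cite{aronszajn1950}. Neurons with $v_j=0$ are omitted. Let $T$ be the integral operator of $K$ on $L_2(\cX,d\x)$. The variance and the bias will be controlled by
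\begin{equation}
\mathcal N=\sum_{j}\bigl(1+v_j^{1/(2q)}\bigr),\qquad
\tn{f}^2=\langle f,(I+T)^{-1}f\rangle=\min_{h\in\cH}\bigl\{\|f-h\|_2^2+\|h\|_\cH^2\bigr\}.
\label{equ:two}
\end{equation}

\subsection{Neurons for a set of frequencies}

A finite nonempty set $\Lambda\subset\mathbb Z^p$ is a \emph{lower set} if $\kk\in\Lambda$ and $|k_i'|\le|k_i|$ for all $i$ imply $\kk'\in\Lambda$. Such sets are standard in sparse polynomial approximation \cite{cohen2015}. For an orthogonal matrix $\mathbf U$, write $\z=\mathbf U\x/\sqrt p$, so that $|\z|\le1$ on $\cX$. A real function $F$ on $\mathbb T^p=(\mathbb R/2\pi\mathbb Z)^p$, with Fourier coefficients $\hat F(\kk)$ and norm $\|F\|^2=\sum_\kk|\hat F(\kk)|^2$, defines the function $\x\mapsto F(\z)$ on $\cX$. It satisfies $\|F(\z)\|_2\le C\|F\|$.

We group frequencies by slope, as in the pseudopolar Fourier transform \cite{averbuch2008}. For $\kk\ne\mathbf0$, let $\iota$ be the first index with $|k_\iota|=|\kk|_\infty$, and let $\Omega$ be the power of two with $\Omega\le|k_\iota|<2\Omega$. The slope $\uu(\kk)=\kk/k_\iota$ lies in the face $\{\uu\in[-1,1]^p:u_\iota=1\}$. Partition this face into cubes of side $1/\Omega$, and let $Q$ be the cube containing $\uu(\kk)$. Frequencies with the same $(\iota,\Omega,Q)$ form a \emph{sector}. The zero frequency is given the sector and slope of $(1,0,\ldots,0)^T$.

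The \emph{neurons of order $r$ for $\Lambda$} are defined as follows. For each sector that meets $\Lambda$, take the $r^{p-1}$ tensor Chebyshev nodes $\uu_j$ of $Q$, and set $\w_j=\mathbf U^T\uu_j/|\uu_j|$, $\beta_j=\beta_{\min}$ and $\Omega_j=\Omega$.

\begin{lemma}[Ridge expansion on a lower set]
\label{lemma:ridge}
For $r\ge1$, there are at most $Cr^{p-1}|\Lambda|^{1-1/p}$ neurons of order $r$, and $\sum_j\Omega_j\le Cr^{p-1}|\Lambda|$. For every real $F$ with frequencies in $\Lambda$, there are $g_j\in H^q(\mathbb R)$ such that
\[
\Bigl\|F(\z)-\sum_jg_j(\w_j^T\x)\Bigr\|_2\le\frac{C^r}{r!}\|F\|,\qquad
\sum_j\Omega_j^{-2q}\|g_j\|_{H^q}^2\le C\|F\|^2 .
\]
Here $C$ depends only on $p$ and $q$.
\end{lemma}

\subsection{Graded variances}

Take $m\in(0,q]$ and lower sets $\Lambda_0\subset\cdots\subset\Lambda_J$ with $|\Lambda_l|\le2^{l+1}$. Level $l$ of the \emph{graded GNet} consists of the neurons of order $r_l=J-l+1$ for $\Lambda_l$, with variances
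\begin{equation}
v_j=\Omega_j^{2q}\,4^{m(J-l)}\,r_l^{-2q(p+1)}.
\label{equ:graded}
\end{equation}
All levels belong to the same layer. Since $v_j\ge1$ on level $J$, we have $\lambda\le1$. The network is called \emph{isotropic} if $\mathbf U=\bI$ and $\Lambda_l$ is the largest cube $\{-t,\ldots,t\}^p$ with at most $2^{l+1}$ points.

\begin{lemma}[Size and accuracy of a graded GNet]
\label{lemma:graded}
With a constant depending only on $p$ and $q$,
\begin{equation}
d\le C2^{J(1-1/p)},\qquad \mathcal N\le C2^J,\qquad \lambda^{-1}\le C4^{qJ}.
\label{equ:size}
\end{equation}
Let $e_l^2=\sum_{\kk\notin\Lambda_l}|\hat F(\kk)|^2$, with $\Lambda_{-1}=\emptyset$. For each $m'\in(0,m)$,
\begin{equation}
\tn{F(\z)}\le C\sum_{l=-1}^J2^{-m'(J-l)}e_l.
\label{equ:accuracy}
\end{equation}
For the isotropic network, with $N=2^{J/p}$,
\begin{align}
\tn f&\le CN^{-s}\|f\|_{H^s(\cX)}&&\text{if }0<s<pm,\label{equ:iso}\\
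\lambda^{-1}&\le CN^{2s+p}&&\text{if }s\ge\nu\text{ and }m\le s/p+1/2.\label{equ:isolambda}
\end{align}
\end{lemma}

Low levels contain few directions, so they can receive very large variances at little cost in $\mathcal N$. This is why (\ref{equ:iso}) holds for all $s<pq$ when $m=q$.

\subsection{Model training}

Let $\mathcal L(\vartheta)$ be the mean squared error of $\hat f_\vartheta$ on $\mathcal D_V$. We consider two procedures.

The first is a finite search. Let $\vartheta_J$ be the isotropic graded GNet with $m=q$, and let $\hat J$ minimize $\mathcal L(\vartheta_J)$ over $0\le J\le\log_2n$. Each candidate has $\mathcal O(n^{1-1/p})$ neurons and requires one linear solve, so $\hat J$ is computed exactly in polynomially many operations.

The second is the penalized validation of \cite{gu2026}. Put $\pen(\vartheta)=\kappa d(p+1)\log n/n_V$, where $\kappa$ is a sufficiently large constant that does not depend on the smoothness of $f_0$. An estimate $\hat\vartheta$ with values in a search set $\Theta'\subset\Theta$ has optimization error
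\[
\mathcal R_n^{\rm opt}(f_0)=\E\Bigl[\mathcal L(\hat\vartheta)+\pen(\hat\vartheta)-\inf_{\vartheta\in\Theta'}\{\mathcal L(\vartheta)+\pen(\vartheta)\}\Bigr].
\]
The search set $\Theta_n^0$ used in \cite{gu2026} is given by $\lambda\ge C_\lambda/n_B$ and $d=2^k$ with $0\le k\le\lceil\log_2(C_Dn_B^{(p-1)/(2\nu+p)})\rceil$, where $0<C_\lambda<1$ and $C_D$ is a sufficiently large constant. For large $n$ it is contained in
\[
\Theta_n=\{\vartheta\in\Theta:d\le n,\ \lambda\ge n^{-2q}\}.
\]

\section{Theoretical studies}
\label{sec:theory}

\begin{assumption}
\leavevmode
\begin{enumerate}
\item[(A1)] (Bounded density and variance). $p_X\le p_{\max}$, $\E(\varepsilon_i\mid\X_i)=0$ and $\E(\varepsilon_i^2\mid\X_i)\le\sigma^2$.
\item[(A2)] (Positive density). $p_X\ge p_{\min}>0$ on $\cX$.
\item[(A3)] (Gaussian noise). $\varepsilon_i$ is independent of $\X_i$ and normal with variance $\sigma^2>0$.
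\end{enumerate}
\end{assumption}

All three conditions are imposed in \cite{gu2026}. We always assume (A1) and invoke the others explicitly. Bounds stated in terms of $n$ hold for all sufficiently large $n$.

\subsection{Predictive risk bounds}

The first two lemmas reduce the risk of a trained network to deterministic quantities.

\begin{lemma}[Selection]
\label{lemma:select}
The finite search satisfies
\begin{equation}
\E\|\hat f_{\vartheta_{\hat J}}-f_0\|_P^2\le2\min_J\E\|\hat f_{\vartheta_J}-f_0\|_P^2+\frac{C\log n}{n}.
\label{equ:finite}
\end{equation}
Under (A3), penalized validation over any $\Theta'\subset\Theta_n$ satisfies
\begin{equation}
\E\|\hat f_{\hat\vartheta}-f_0\|_P^2\le2\inf_{\vartheta\in\Theta'}\bigl\{\E\|\hat f_\vartheta-f_0\|_P^2+\pen(\vartheta)\bigr\}+2\mathcal R_n^{\rm opt}(f_0)+\frac Cn.
\label{equ:penalized}
\end{equation}
\end{lemma}

\begin{lemma}[Risk of a fixed GNet]
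\label{lemma:risk}
For every $\vartheta\in\Theta$,
\begin{equation}
\E\|\hat f_\vartheta-f_0\|_P^2\le C\bigl\{\tn{f_0}^2+\mathcal N/n\bigr\}.
\label{equ:risk}
\end{equation}
If (A2) holds and $n_B\lambda\ge1$, then $\tn{f_0}$ can be replaced by $\|(I+T)^{-1}f_0\|_2$.
\end{lemma}

The next lemma shows that the second form of the bias gains up to half a derivative. It places no boundary condition on the target.

\begin{lemma}[Superconvergence]
\label{lemma:super}
Let $s_0>1/2$ and $N\ge1$. Suppose that a GNet satisfies $\tn f\le C_0N^{-s_0}\|f\|_{H^{s_0}(\cX)}$ for all $f\in H^{s_0}(\cX)$. Then, for $s_0<s<s_0+1/2$,
\[
\|(I+T)^{-1}f\|_2\le CN^{-s}\|f\|_{H^s(\cX)},
\]
where $C$ depends only on $C_0$, $p$, $s_0$ and $s$.
\end{lemma}

Let $\mathcal W_p^s=\{f:\|f\|_{H^s(\cX)}\le\delta_{\mathcal R},\ \|f\|_\infty\le f_{0,\max}\}$, where $H^s(\cX)$ consists of restrictions of functions in $H^s(\mathbb R^p)$. Our main result is the following.

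\begin{theorem}[Minimax rate on Sobolev balls]
\label{theorem:main}
Let
\[
0<s<pq+\frac12=p\nu+\frac{p+1}2,
\]
and assume (A2) if $s\ge pq$.
\begin{enumerate}
\item The finite search satisfies
\[
\sup_{f_0\in\mathcal W_p^s}\E\|\hat f_{\vartheta_{\hat J}}-f_0\|_P^2\le Cn^{-\frac{2s}{2s+p}}.
\]
\item If (A3) holds and $s\ge\nu$, penalized validation over $\Theta_n^0$ satisfies, uniformly in $f_0\in\mathcal W_p^s$,
\[
\E\|\hat f_{\hat\vartheta}-f_0\|_P^2\le Cn^{-\frac{2s}{2s+p}}+2\mathcal R_n^{\rm opt}(f_0).
\]
\end{enumerate}
\end{theorem}

Part 2 is Theorem 4.3 of \cite{gu2026} with the upper end of the range moved by $(p-1)\nu+1/2$. Part 1 also removes the optimization error, the Gaussian assumption and the restriction $s\ge\nu$. Its candidates are not required to satisfy the constraints of $\Theta_n^0$.

Learning the parameters becomes useful when the target has more structure. Define
\[
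E_M(F)^2=\min\Bigl\{\sum_{\kk\notin\Lambda}|\hat F(\kk)|^2:\Lambda\text{ is a lower set},\ |\Lambda|\le M\Bigr\}.
\]
Fix $I_0\ge1$, $\alpha>0$ and $\gamma\ge0$. The class $\mathcal A^{\alpha,\gamma}$ consists of the functions $f(\x)=\sum_{i=1}^{I_0}F_i(\mathbf U_i\x/\sqrt p)$ with $\|f\|_\infty\le f_{0,\max}$, where the $\mathbf U_i$ are arbitrary orthogonal matrices and
\[
\|F_i\|\le\delta_{\mathcal R},\qquad E_M(F_i)\le\delta_{\mathcal R}M^{-\alpha}(1+\log M)^\gamma\quad\text{for all }M\ge1.
\]

\begin{theorem}[Adaptation to spectral structure]
\label{theorem:structure}
Assume (A3), and let $0<\alpha<q$. Penalized validation over $\Theta_n$ satisfies, uniformly in $f_0\in\mathcal A^{\alpha,\gamma}$,
\[
\E\|\hat f_{\hat\vartheta}-f_0\|_P^2\le Cn^{-\frac{2\alpha}{2\alpha+1}}(\log n)^{\frac{2\gamma}{2\alpha+1}}+2\mathcal R_n^{\rm opt}(f_0).
\]
\end{theorem}

\begin{example}
Suppose that $\sum_\kk\mu_\kk^2|\hat F_i(\kk)|^2$ is bounded, where $\mu_\kk\in[1,\infty]$ is nondecreasing in each $|k_j|$. The set $\{\kk:\mu_\kk\le t\}$ is then a lower set that leaves an error $\mathcal O(1/t)$. Counting its points gives the following cases, valid for $\alpha<q$.
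\begin{center}\upshape
\begin{tabular}{llll}
\toprule
Smoothness&$\mu_\kk$&$(\alpha,\gamma)$&Rate\\
\midrule
anisotropic&$1+\sum_j|k_j|^{s_j}$&$\bigl((\sum_j1/s_j)^{-1},0\bigr)$&$n^{-2\alpha/(2\alpha+1)}$\\
$p_0$ indices&$(1+|\kk|)^s$ on $\mathbb Z^{p_0}\times\{\mathbf0\}$, else $\infty$&$(s/p_0,0)$&$n^{-2s/(2s+p_0)}$\\
mixed&$\prod_j(1+|k_j|)^s$&$(s,s(p-1))$&$(n^{-1}\log^{p-1}n)^{2s/(2s+1)}$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

The estimator is the same in all three cases and is not told the coordinates. The last rate, including its logarithm, is the optimal rate for tensor product spaces in \cite{lin2000}. Taking $p_0=1$ extends the ridge rate in Theorem 4.2 of \cite{gu2026} to $0<s<\nu$.

\subsection{Saturation}

Consider the oracle risk with no restriction on the width,
\[
\mathcal R_n^{\rm PM}(f_0,P)=\inf_{\vartheta\in\Theta}\E\|\hat f_\vartheta-f_0\|_P^2.
\]
The parameter in this infimum may depend on $f_0$, $P$ and $n$, but not on $\mathcal D_B$.

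\begin{theorem}[Lower bounds at every width]
\label{theorem:lower}
Assume (A3).
\begin{enumerate}
\item Under (A2), the function $f_0(\x)=ae^{x_1}$ with $0<a\le f_{0,\max}/e$ satisfies
\[
\mathcal R_n^{\rm PM}(f_0,P)\ge cn^{-\frac{2q+1}{2q+2}}.
\]
\item Suppose that $p_{\max}\ge(2\rho)^{-p}$ for some $\rho\in(0,1)$. There are laws $P_n$ with densities at most $p_{\max}$ such that every smooth $f_0\not\equiv0$ that vanishes on $\rho\cX$, with $\|f_0\|_\infty\le f_{0,\max}$, satisfies
\[
\mathcal R_n^{\rm PM}(f_0,P_n)\ge cn^{-\frac{2q}{2q+1}}.
\]
\end{enumerate}
The constants may depend on $f_0$.
\end{theorem}

Small multiples of these functions belong to any given $\mathcal W_p^s$ or $\mathcal A^{\alpha,\gamma}$. By part 1, the oracle risk is polynomially larger than the minimax risk when $s>pq+p/2$. By part 2, the same happens for $s>pq$ in the worst case over (A1). Thus the threshold $pq$ in Theorem \ref{theorem:main} and the threshold $q$ in Theorem \ref{theorem:structure} are sharp for the oracle risk under (A1), and the extra half derivative does require a lower bound on the density. The exponent in part 1 is the one caused by boundary bias in univariate spline smoothing \cite{rice1983}. The theorem shows that no arrangement of neurons removes this bias.

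\section{Concluding remarks}
\label{sec:conclusion}

Unequal variances let one layer of Mat\'ern-$\nu$ neurons use smoothness of order $p\nu$, and suitable variances can be written down in advance. Three questions remain. First, under (A2) we have not decided the range $pq+1/2\le s\le pq+p/2$. Second, Theorem \ref{theorem:lower} does not cover parameters that depend on the model-building sample. Third, the finite search avoids nonconvex training on Sobolev balls, but it does not bound the optimization error of a gradient method, and that error is still present in Theorem \ref{theorem:structure}.

\section*{Supplementary Material}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}\renewcommand{\theHequation}{S\arabic{equation}}

\section{Proofs of Lemmas \ref{lemma:ridge} and \ref{lemma:graded}}

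\begin{proof}[Proof of Lemma \ref{lemma:ridge}]
\emph{Counting.} Fix $(\iota,\Omega)$. In each corresponding sector that contains a nonzero element of $\Lambda$, choose one such element, with slope $\uu$. For each integer $t\in(\Omega/2,\Omega]$, round the coordinates of $t\uu$ toward zero. The resulting point $\kk'$ lies in $\Lambda$, because $\Lambda$ is a lower set. It satisfies $k_\iota'=t$ and $|\kk'/t-\uu|_\infty\le2/\Omega$, so it can arise from at most $C$ cubes $Q$. The number of these sectors is therefore at most
\[
C\Omega^{-1}\,\bigl|\{\kk'\in\Lambda:\Omega/2<k_\iota'\le\Omega\}\bigr|.
\]
Multiply by $r^{p-1}\Omega$, sum over $(\iota,\Omega)$, and add the sector of $\mathbf0$. This gives $\sum_j\Omega_j\le Cr^{p-1}|\Lambda|$. At scale $\Omega$, at most $C\min(\Omega^{p-1},|\Lambda|/\Omega)$ sectors meet $\Lambda$. The sum of this bound over dyadic $\Omega$ is at most $C|\Lambda|^{1-1/p}$.

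\emph{Norms.} The Lagrange polynomials for the $r$ Chebyshev nodes $t_j$ of $[-1,1]$ are $r^{-1}\{1+2\sum_{i=1}^{r-1}\mathsf T_i(t_j)\mathsf T_i(t)\}$, where $\mathsf T_i$ is the Chebyshev polynomial. By discrete orthogonality, their squares sum to $r^{-1}\{1+2\sum_{i=1}^{r-1}\mathsf T_i(t)^2\}\le2$. Hence the tensor Lagrange polynomials $\ell_j$ of a cube $Q$ satisfy, on $Q$,
\[
\sum_j\ell_j^2\le2^{p-1},\qquad\sum_j|\ell_j|\le(2r)^{(p-1)/2}.
\]
For a neuron $j$ of the sector $S$, put
\[
G_j(t)=\sum_{\kk\in S}\hat F(\kk)\,\ell_j(\uu(\kk))\,e^{\ii k_\iota t}.
\]
At most $3^{p-1}$ elements of $S$ share a value of $k_\iota$. Parseval's identity thus gives
\[
\|G_j\|_{H^q(\mathbb T)}^2\le C\Omega_j^{2q}\sum_{\kk\in S}|\hat F(\kk)|^2\ell_j(\uu(\kk))^2.
\]
Let $g_j(t)$ be $\operatorname{Re}G_j(|\uu_j|t/\sqrt p)$ times a fixed smooth cutoff equal to one on $[-\sqrt p,\sqrt p]$. Then $g_j(\w_j^T\x)=\operatorname{Re}G_j(\uu_j^T\z)$ on $\cX$. Since $1\le|\uu_j|\le\sqrt p$, summing over $j$ proves the norm bound.

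\emph{Error.} Using $\kk=k_\iota\uu(\kk)$ and expanding $\exp\{\ii k_\iota(\uu_j-\uu(\kk))^T\z\}$ over multi-indices $\mathbf a$, we get
\[
\sum_jG_j(\uu_j^T\z)=\sum_{\mathbf a}\z^{\mathbf a}\sum_\kk c_{\kk,\mathbf a}\hat F(\kk)e^{\ii\kk^T\z},\qquad
c_{\kk,\mathbf a}=\frac{\ii^{|\mathbf a|}}{\mathbf a!}\sum_j\ell_j(\uu(\kk))\{k_\iota(\uu_j-\uu(\kk))\}^{\mathbf a}.
\]
The last sum runs over the neurons of the sector of $\kk$. Interpolation reproduces polynomials of degree below $r$, so $c_{\kk,\mathbf0}=1$ and $c_{\kk,\mathbf a}=0$ for $0<|\mathbf a|<r$. Also $|k_\iota(\uu_j-\uu(\kk))|_\infty\le2$, so $|c_{\kk,\mathbf a}|\le(2r)^{(p-1)/2}2^{|\mathbf a|}/\mathbf a!$. As $|\z^{\mathbf a}|\le1$, Parseval's identity for each $\mathbf a$ bounds the $L_2$ error by
\[
C(2r)^{(p-1)/2}\sum_{i\ge r}\frac{(2p)^i}{i!}\,\|F\|\le\frac{C^r}{r!}\|F\|.
\]
Taking real parts does not increase it.
\end{proof}

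\begin{proof}[Proof of Lemma \ref{lemma:graded}]
By Lemma \ref{lemma:ridge}, $d\le C\sum_lr_l^{p-1}2^{l(1-1/p)}\le C2^{J(1-1/p)}$. Since $m\le q$,
\[
\sum_jv_j^{1/(2q)}\le C\sum_{l=0}^Jr_l^{p-1}2^l\cdot2^{J-l}r_l^{-p-1}\le C2^J.
\]
Together with $\sum_jv_j\le(\sum_jv_j^{1/(2q)})^{2q}$, this proves (\ref{equ:size}).

Let $F_l$ be the part of $F$ with frequencies in $\Lambda_l\setminus\Lambda_{l-1}$. It is real, and $\|F_l\|\le e_{l-1}$. Approximating it by the neurons of level $l$ gives
\[
\tn{F_l(\z)}\le\bigl\{C^{r_l}/r_l!+C2^{-m(J-l)}r_l^{q(p+1)}\bigr\}e_{l-1}\le C2^{-m'(J-l)}e_{l-1}.
\]
The remainder $F-\sum_lF_l$ contributes at most $Ce_J$, because $\tn\cdot\le\|\cdot\|_2$. The triangle inequality gives (\ref{equ:accuracy}).

In the isotropic case, extension and a smooth cutoff write $f\in H^s(\cX)$ as $F(\z)$ with $\|F\|_{H^s(\mathbb T^p)}\le C\|f\|_{H^s(\cX)}$. Frequencies outside $\Lambda_l$ have $|\kk|_\infty\ge2^{l/p}/3$ for $l\ge0$, so $e_l\le C2^{-ls/p}\|f\|_{H^s(\cX)}$. Choosing $m'\in(s/p,m)$ proves (\ref{equ:iso}). Finally, $\Omega_j\le C2^{l/p}$ on level $l$, and $2q-1=2\nu$. Therefore
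\[
\lambda^{-1}\le C\sum_{l=0}^Jr_l^{-2}\,4^{m(J-l)}\,2^{l(2\nu+p)/p}.
\]
Under the conditions in (\ref{equ:isolambda}), both $2m$ and $(2\nu+p)/p$ are at most $(2s+p)/p$, and the bound follows.
\end{proof}

\section{Proof of Lemma \ref{lemma:select}}

The arguments are standard in hold-out selection; see \cite{massart2007}. Condition on $\mathcal D_B$, and write
\[
e_\vartheta=\hat f_\vartheta-f_0,\qquad R_\vartheta=\|e_\vartheta\|_P^2,\qquad
Z_\vartheta=\frac1{n_V}\sum_{i\in\mathcal D_V}\{e_\vartheta(\X_i)^2-2\varepsilon_ie_\vartheta(\X_i)\}.
\]
Then $Z_\vartheta-\mathcal L(\vartheta)$ does not depend on $\vartheta$. Since $|e_\vartheta|\le2f_{\max}$, the variable $Z_\vartheta$ has mean $R_\vartheta$ and variance at most $CR_\vartheta/n$.

For the finite search, let $W=\sum(Z_\vartheta-R_\vartheta)^2/R_\vartheta$, summed over the candidates with $R_\vartheta>0$. Then $\E W\le C\log n/n$, and $|Z_\vartheta-R_\vartheta|\le(R_\vartheta+W)/2$ for every candidate. Hence $R_{\vartheta_{\hat J}}\le2Z_{\vartheta_{\hat J}}+W\le2Z_{\vartheta_J}+W$ for every $J$. Taking expectations proves (\ref{equ:finite}).

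Now assume (A3). For a small $\eta>0$ depending on $\sigma$ and $f_{\max}$, and every real $t$ with $|t|\le2f_{\max}$,
\[
\E\exp\{-\eta(t^2-2\varepsilon t)\}=\exp\{-\eta(1-2\eta\sigma^2)t^2\}\le1-\eta t^2/2.
\]
Consequently $\E\exp\{\eta n_V(R_\vartheta/2-Z_\vartheta)\}\le1$ for each $\vartheta$. For each $d\le n$, cover the parameters of width $d$ in $\Theta_n$ by a deterministic net of mesh $n^{-4q-3}$, in the $\ell_1$ distance on $(\w_j,\beta_j,\tau_j,\lambda)$. It can be chosen with at most $n^{C_1d}$ points. If $\eta\kappa(p+1)\ge C_1+1$, then
\[
\E\exp\Bigl[\eta n_V\max_{\text{nets}}\{R_\vartheta/2-Z_\vartheta-\pen(\vartheta)\}\Bigr]\le\sum_{d\ge1}n^{-d}\le1.
\]
By Jensen's inequality, the maximum has nonpositive mean.

The normalized kernel $\lambda K$ is bounded by one and is Lipschitz in this distance, uniformly in $d$. Moreover $\|(\lambda\bK^B+n_B\lambda\bI)^{-1}\|\le n^{2q}$. By (\ref{equ:pm}) and the resolvent identity, moving $\vartheta$ to its net point changes $\hat f_\vartheta$ uniformly by at most $\zeta=Cn^{-3/2}|\mathbf Y^B|$. It changes $R_\vartheta/2-Z_\vartheta$ by at most $C\zeta(1+n_V^{-1}\sum_{i\in\mathcal D_V}|\varepsilon_i|)$, whose unconditional mean is at most $C/n$. Thus
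\[
\tfrac12\E R_{\hat\vartheta}\le\E\{Z_{\hat\vartheta}+\pen(\hat\vartheta)\}+C/n.
\]
For every fixed $\vartheta\in\Theta'$, the expectation on the right is at most $\E R_\vartheta+\pen(\vartheta)+\mathcal R_n^{\rm opt}(f_0)$. This proves (\ref{equ:penalized}). \qed

\section{Proof of Lemma \ref{lemma:risk}}

We use the leave-one-out method of \cite{forster2002,mourtada2021}. Add an independent pair to $\mathcal D_B$, and put $n_+=n_B+1$. On this sample, let $\bK$ be the Gram matrix, $\mathbf f$ the vector of values of $f_0$, and $\bH=\bK(\bK+n_B\bI)^{-1}$. Let $\tilde f^{(i)}$ be the estimator (\ref{equ:pm}) computed without pair $i$. The leave-one-out identity for ridge regression gives
\[
(\bH\mathbf Y)_i-f_0(\X_i)=(1-H_{ii})\{\tilde f^{(i)}(\X_i)-f_0(\X_i)\}+H_{ii}\varepsilon_i.
\]
Given the inputs, the product of the two terms on the right has mean zero. If $H_{ii}\le1/2$, the conditional mean squared error of $\tilde f^{(i)}(\X_i)$ is therefore at most four times that of $(\bH\mathbf Y)_i$, and clipping does not increase it. If $H_{ii}>1/2$, the clipped squared error is at most $4f_{\max}^2\le8f_{\max}^2H_{ii}$. By exchangeability and $\tr\bH^2\le\tr\bH$,
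\begin{equation}
\E\|\hat f_\vartheta-f_0\|_P^2\le\frac4{n_+}\E|(\bI-\bH)\mathbf f|^2+\frac{4\sigma^2+8f_{\max}^2}{n_+}\E\tr\bH.
\label{equ:loo}
\end{equation}

\emph{Trace.} On $[-\sqrt p,\sqrt p]$, both $c_\beta$ and $c_*(t,t')=\sum_{k\in\mathbb Z}(1+k^2)^{-q}e^{\ii k(t-t')/\sqrt p}$ reproduce $H^q$, with norms equivalent uniformly in $\beta$. By the inclusion theorem of \cite{aronszajn1950}, $Cc_*-c_\beta$ is positive semidefinite there. For neuron $j$, split the series at $|k|\le M_j=1+\lfloor v_j^{1/(2q)}\rfloor$. This gives $\bK\preceq\bK'+\bK''$, with positive semidefinite matrices satisfying
\[
\operatorname{rank}\bK'\le3\mathcal N,\qquad\tr\bK''\le Cn_+\sum_jv_jM_j^{1-2q}\le Cn_+\mathcal N.
\]
Use $\bH\preceq\bI$ on the range of $\bK'$ and $\bH\preceq\bK/n_B$ on its null space. Then $\tr\bH\le\operatorname{rank}\bK'+\tr\bK''/n_B\le C\mathcal N$.

\emph{Bias.} The vector $\mathbf h$ of values of $h\in\cH$ equals $\bK^{1/2}\mathbf y$ for some $|\mathbf y|\le\|h\|_\cH$. Hence
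\begin{equation}
|(\bI-\bH)\mathbf h|^2\le n_B\|h\|_\cH^2.
\label{equ:inspace}
\end{equation}
Writing $f_0=(f_0-h)+h$ bounds $n_+^{-1}\E|(\bI-\bH)\mathbf f|^2$ by $2\|f_0-h\|_P^2+2\|h\|_\cH^2$. With (A1), this proves (\ref{equ:risk}).

For the second claim, put $b=(I+T)^{-1}f_0$, $u=b/p_X$ and $\hat h=n_+^{-1}\sum_iu(\X_i)K(\cdot,\X_i)$. Then $\E\hat h=Tb$. Since $K(\x,\x)=1/\lambda$, we have $\E\|\hat h-Tb\|_\cH^2\le\|u\|_P^2/(n_+\lambda)$. In terms of vectors of values, $(\bI-\bH)\hat{\mathbf h}=(n_B/n_+)\bH\uu$. Decompose $f_0=b+\hat h+(Tb-\hat h)$ and apply (\ref{equ:inspace}) to the last term. We obtain
\[
\frac1{n_+}\E|(\bI-\bH)\mathbf f|^2\le3\|b\|_P^2+3\Bigl(1+\frac1{n_+\lambda}\Bigr)\|u\|_P^2\le C\|b\|_2^2,
\]
by (A2) and $n_B\lambda\ge1$. \qed

\section{Proof of Lemma \ref{lemma:super}}

The proof compares a function with its inward translates, in the spirit of Savar\'e's method for elliptic regularity \cite{savare1998}. Let $[f,g]=\langle f,(I+T)^{-1}g\rangle$ be the inner product of $\tn\cdot$, and let $\dagger$ denote the adjoint for this inner product. Put $\theta=s-s_0\in(0,1/2)$. Fix a smooth probability density $\phi$ with support in the interior of $\cX$. For $0<\delta\le1/2$, define
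\[
A_\delta f(\x)=\int f\bigl((1-\delta)\x+\delta\mathbf y\bigr)\phi(\mathbf y)\,d\mathbf y,\qquad\x\in\cX.
\]
The argument of $f$ lies in $\cX$ by convexity.

\emph{Step 1: bounds on $A_\delta$.} For fixed $\mathbf y$, the substitution multiplies $\|\cdot\|_2^2$ by at most $(1-\delta)^{-p}$. It preserves the direction of each ridge function, and replaces a profile $g$ by $g(a\,\cdot+t)$ with $a=1-\delta$. Up to a common normalizing factor,
\[
\|g(a\,\cdot+t)\|_\beta^2=a^{-1}\int|\hat g(\omega)|^2(2\nu\beta^2+a^2\omega^2)^q\,d\omega\le a^{-1}\|g\|_\beta^2.
\]
By (\ref{equ:two}) and Minkowski's inequality, $A_\delta$ has operator norm at most $(1-\delta)^{-p/2}$ for both $\|\cdot\|_2$ and $\tn\cdot$. We also have
\begin{equation}
\|A_\delta f\|_{H^{s_0}}\le C\delta^{-s_0}\|f\|_2,\qquad\|f-A_\delta f\|_{H^{s_0}}\le C\delta\|f\|_{H^{s_0+1}}.
\label{equ:mollify}
\end{equation}
The first bound holds because $A_\delta f$ is a dilate of the mollification, at scale $\delta$, of the extension of $f$ by zero. The second follows from
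\[
f((1-\delta)\x+\delta\mathbf y)-f(\x)=\int_0^\delta(\mathbf y-\x)^T\nabla f((1-t)\x+t\mathbf y)\,dt,
\]
since these affine substitutions and multiplication by a coordinate are uniformly bounded on $H^{s_0}(\cX)$.

\emph{Step 2: the adjoint.} The operator $A_\delta^\dagger$ has the same $\tn\cdot$ norm as $A_\delta$. Expanding the square, and then using the hypothesis and (\ref{equ:mollify}), gives
\[
\tn{f-A_\delta^\dagger f}^2\le2[f,f-A_\delta f]+C\delta\tn f^2\le C\delta N^{-2s_0}\|f\|_{H^{s_0}}\|f\|_{H^{s_0+1}}.
\]
The left side is also at most $CN^{-2s_0}\|f\|_{H^{s_0}}^2$. From now on let $\|f\|_{H^s}\le1$. A dyadic frequency decomposition of an extension gives $f=\sum_{l\ge0}f_l$ with $\|f_l\|_{H^t}\le C2^{l(t-s)}$ for $t\in\{s_0,s_0+1\}$. Applying the two bounds to each $f_l$, we find
\begin{equation}
\tn{f-A_\delta^\dagger f}\le CN^{-s_0}\sum_{l\ge0}2^{-l\theta}\min\{1,(\delta2^l)^{1/2}\}\le CN^{-s_0}\delta^\theta.
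\label{equ:adjoint}
\end{equation}

\emph{Step 3: telescoping.} Let $b=(I+T)^{-1}f$ and $i_0=\lfloor\log_2N\rfloor$. Define $B_{i_0+1}=I$ and $B_i=A_{2^{-i}}B_{i+1}$ for $1\le i\le i_0$. The $B_i$ are uniformly bounded on $L_2$, because $\prod_{i\ge1}(1-2^{-i})^{-p/2}<\infty$. Hence
\[
\tn{B_ib}\le C(2^i/N)^{s_0}\|b\|_2,\qquad1\le i\le i_0+1.
\]
For $i\le i_0$ this follows from the hypothesis and (\ref{equ:mollify}), and for $i=i_0+1$ from $\tn b\le\|b\|_2$. Since $I=B_1+\sum_{i=1}^{i_0}(I-A_{2^{-i}})B_{i+1}$, inequality (\ref{equ:adjoint}) yields
\begin{align*}
\|b\|_2^2=[f,b]&=[f,B_1b]+\sum_{i=1}^{i_0}\bigl[f-A_{2^{-i}}^\dagger f,\,B_{i+1}b\bigr]\\
&\le CN^{-2s_0}\sum_{i=0}^{i_0}2^{i(s_0-\theta)}\|b\|_2\le CN^{-s_0-\theta}\|b\|_2.
\end{align*}
The last step uses $s_0>\theta$. \qed

\section{Proofs of Theorems \ref{theorem:main} and \ref{theorem:structure}}

\begin{proof}[Proof of Theorem \ref{theorem:main}]
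Use the isotropic network, with $m=q$ for part 1 and $m=\min(q,s/p+1/2)$ for part 2. Let $J$ be the largest integer such that $N=2^{J/p}$ satisfies $N^{2s+p}\le c_1n_B$. Here $c_1\le1$ is small enough that (\ref{equ:isolambda}), whenever it applies, gives $n_B\lambda\ge1$. Then $N\asymp n^{1/(2s+p)}$ and $J\le\log_2n$.

If $s<pq$, then $s<pm$, and (\ref{equ:iso}) gives $\tn{f_0}\le CN^{-s}$. If $pq\le s<pq+1/2$, then $m=q$ and (\ref{equ:isolambda}) applies. In that case choose $s_0\in(s-1/2,pq)$. Inequality (\ref{equ:iso}) at $s_0$ and Lemma \ref{lemma:super} give $\|(I+T)^{-1}f_0\|_2\le CN^{-s}$. In both cases, Lemma \ref{lemma:risk} and (\ref{equ:size}) bound the risk of this network by
\[
C(N^{-2s}+N^p/n)\le Cn^{-2s/(2s+p)}.
\]
Part 1 follows from (\ref{equ:finite}).

In part 2, (\ref{equ:isolambda}) always applies, so $\lambda\ge1/n_B$. The width is at most $CN^{p-1}\le Cn_B^{(p-1)/(2\nu+p)}$, with $C$ independent of $s$. Adding neurons of variance zero up to the next power of two leaves the estimator unchanged and puts its parameter in $\Theta_n^0$. The penalty is at most $CN^{p-1}\log n/n\le CN^p/n$. Now apply (\ref{equ:penalized}).
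\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:structure}]
Choose $J$ with $2^J\asymp(n\log^{2\gamma}n)^{1/(2\alpha+1)}$. For each $F_i$, let $\Lambda_l$ be the union of lower sets attaining $E_1(F_i),E_2(F_i),E_4(F_i),\ldots,E_{2^l}(F_i)$. These are nested lower sets with $|\Lambda_l|\le2^{l+1}$. Form the graded GNet with $\mathbf U=\mathbf U_i$ and $m=q$. Pool the neurons of these $I_0$ networks, keeping their variances.

Adding neurons can only decrease $\tn\cdot$. Thus (\ref{equ:accuracy}), with $m'\in(\alpha,q)$, gives $\tn{f_0}\le C2^{-J\alpha}J^\gamma$. The bounds (\ref{equ:size}) persist with constants depending on $I_0$. Since $2^J=o(n)$, the pooled parameter lies in $\Theta_n$. Its penalty is at most $C2^{J(1-1/p)}\log n/n\le C2^J/n$. By Lemma \ref{lemma:risk}, its risk is at most $C(4^{-J\alpha}J^{2\gamma}+2^J/n)$. Inequality (\ref{equ:penalized}) completes the proof.
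\end{proof}

\section{Proof of Theorem \ref{theorem:lower}}

Given the inputs in $\mathcal D_B$, the value $\tilde f_\vartheta(\x)$ is normal, with mean $\bar f(\x)$ and variance $V(\x)$, say. With probability at least $0.15$, its distance from $f_0(\x)$ is at least $|\bar f(\x)-f_0(\x)|+V(\x)^{1/2}$. After clipping, the distance is at least the minimum of this number and $f_{\max}-f_{0,\max}$. Therefore
\begin{equation}
\E\|\hat f_\vartheta-f_0\|_P^2\ge c\,\E\int\min\{1,(\bar f-f_0)^2+V\}\,dP.
\label{equ:clip}
\end{equation}

Write $K_\x=K(\cdot,\x)$. On $\cH$, define $\Sigma=\int K_\x\otimes K_\x\,dP$, and let $\hat\Sigma$ be its empirical version on $\mathcal D_B$. The nonzero eigenvalues of $\Sigma$ are those of the integral operator $T_P$ of $K$ on $L_2(P)$. We have
\begin{equation}
\bar f=(I+\hat\Sigma)^{-1}\frac1{n_B}\sum_if_0(\X_i)K_{\X_i},\qquad
V(\x)=\frac{\sigma^2}{n_B}\bigl\langle K_\x,\hat\Sigma(I+\hat\Sigma)^{-2}K_\x\bigr\rangle_\cH.
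\label{equ:meanvar}
\end{equation}
We use the following form of the operator Bernstein inequality \cite{minsker2017,tropp2015}. Suppose that $\zeta_1,\ldots,\zeta_n$ are i.i.d.\ in a separable Hilbert space, with $\|\zeta_i\|^2\le M$, $M\ge1$ and $\E\,\zeta_i\otimes\zeta_i\preceq I$. Then $n^{-1}\sum_i\zeta_i\otimes\zeta_i$ is within $1/2$ of its mean in operator norm, except with probability $CMe^{-cn/M}$. Taking $\zeta_i=(I+\Sigma)^{-1/2}K_{\X_i}$ shows that the event
\[
\mathcal E=\bigl\{-\tfrac12(I+\Sigma)\preceq\hat\Sigma-\Sigma\preceq\tfrac12(I+\Sigma)\bigr\}
\]
has probability at least $1-C\lambda^{-1}e^{-cn\lambda}$.

\medskip
\emph{Step 1: eigenvalues.} Suppose that $p_X$ is bounded below on a fixed neighborhood of the origin. We claim that for $\lambda\le c$, the operator $T_P$ has at least $c\lambda^{-1/(2q)}$ eigenvalues that are $3$ or more.

After relabeling coordinates, the neurons with $|w_{j1}|=|\w_j|_\infty$ have total weight at least $1/p$. Write their directions as $\w_j=w_{j1}(1,\mathbf y_j)$, and let $\pi=\sum\tau_j\delta_{\mathbf y_j}$ over these neurons. Let $0<t\le1/p$. Call a dyadic subcube $Q$ of $[-2,2)^{p-1}$, of generation $l$ and side $2^{2-l}$, \emph{heavy} if $\pi(Q)\ge t4^{ql}$. The whole cube is heavy, and heavy cubes have $2^l\le t^{-1/(2q)}$. Every point thus lies in a child of a heavy cube that is not itself heavy. It follows that
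\[
\frac1p\le\sum_{Q\text{ heavy}}2^{p-1}t\,4^{q(l+1)}\le Ct^{1/(2q)}\sum_{Q\text{ heavy}}2^l.
\]
Attach to each heavy $Q$ the $2^l$ cells
\[
\{\omega(1,\mathbf y):i\le\omega<i+1,\ \mathbf y\in Q\},\qquad 2^l\le i<2^{l+1}.
\]
This gives at least $ct^{-1/(2q)}$ disjoint cells, each with diameter at most $C$ and volume at least one.

Let $S$ be the spectral measure of $\lambda K$. It is the $\tau$-mixture of the Mat\'ern spectral densities placed on the lines $\mathbb R\w_j$. A neuron with $\mathbf y_j\in Q$ gives mass at least $c\tau_j4^{-ql}$ to each cell of $Q$. So every cell has $S$-mass at least $ct$. By comparing volumes, at most $CD^p$ cells lie within distance $D\ge1$ of a given cell. For a constant $D$ chosen below, we may therefore keep $ct^{-1/(2q)}$ cells $\Gamma_a$ at mutual distances at least $D$.

Let $\varphi_a(\x)$ be the $S$-average of $e^{\ii\bm\xi^T\x}$ over $\bm\xi\in\Gamma_a$. For complex $u\in L_2(P)$, Jensen's inequality gives
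\[
\lambda\langle u,T_Pu\rangle_P=\int\bigl|\langle u,e^{\ii\bm\xi^T\cdot}\rangle_P\bigr|^2S(d\bm\xi)\ge ct\sum_a|\langle u,\varphi_a\rangle_P|^2.
\]
The diameter bound gives $|\varphi_a(\x)|\ge1-C|\x|$. Fix a smooth $\chi\not\equiv0$ with $0\le\chi\le p_X$, supported so near the origin that $|\varphi_a|\ge1/2$ on its support. The Gram matrix of the $\varphi_a$ in $L_2(P)$ dominates the matrix $(\int\chi\varphi_a\overline{\varphi_{a'}})_{a,a'}$. The diagonal entries of the latter are at least $\frac14\int\chi$. By the decay of $\hat\chi$, its other entries are at most $C\operatorname{dist}(\Gamma_a,\Gamma_{a'})^{-p-1}$ in modulus, and these sum to at most $C/D$ in each row. For a large fixed $D$, the Gram matrix is thus at least $c\bI$. Hence $T_P$ has $ct^{-1/(2q)}$ eigenvalues of size at least $c_2t/\lambda$, with $c_2$ independent of $t$. Taking $t=3\lambda/c_2$ proves the claim.

\medskip
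\emph{Step 2: variance.} Keep the condition on $p_X$ from Step 1, and let $\lambda_*\asymp n^{-a_0}$ with $0<a_0<1$. We show that
\begin{equation}
\E\|\hat f_\vartheta-f_0\|_P^2\ge c\lambda_*^{-1/(2q)}/n\qquad\text{whenever }\lambda\le\lambda_*.
\label{equ:variance}
\end{equation}
Let $\bar{\mathbf R}$ and $\bar{\mathbf r}$ be the Gram matrix and cross-kernel vector of $\lambda K$, which do not depend on $\lambda$. Then $V=\sigma^2\bar{\mathbf r}^T(\bar{\mathbf R}+n_B\lambda\bI)^{-2}\bar{\mathbf r}$ is nonincreasing in $\lambda$, a fact also used in \cite{li2023}. By (\ref{equ:clip}), it suffices to bound $\E\int\min(1,V)\,dP$ at $\lambda=\lambda_*$. There $V\le\sigma^2/(n_B\lambda)\le1$, and $\Pr(\mathcal E)\ge1/2$.

On $\mathcal E$, we have $\hat\Sigma\succeq(\Sigma-I)/2$. By Step 1, $\hat\Sigma$ has at least $c\lambda_*^{-1/(2q)}$ eigenvalues $\mu\ge1$. We also have $\Sigma\succeq(2\hat\Sigma-I)/3$, so a corresponding unit eigenvector $\psi$ satisfies $\langle\psi,\Sigma\psi\rangle_\cH\ge\mu/3$. Each such $\psi$ contributes at least $\mu^2/\{3(1+\mu)^2\}\ge1/12$ to the trace in
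\[
\int V\,dP=\frac{\sigma^2}{n_B}\tr\bigl\{\Sigma\hat\Sigma(I+\hat\Sigma)^{-2}\bigr\},
\]
and all other eigenvectors contribute nonnegative amounts. This proves (\ref{equ:variance}).

\medskip
\emph{Step 3: population bias.} Assume (A2). Let $f_0=ae^{x_1}$, $b=(I+T)^{-1}f_0$ and $G=\langle b,f_0\rangle=\tn{f_0}^2$.

For $u\in L_2(\cX)$, let $u_j(t)$ be the integral of $u$ over the section $\{\w_j^T\x=t\}$. Then $\|u_j\|_{L_2(\mathbb R)}\le C\|u\|_2$ and $Tu(\x)=\sum_jv_j(c_{\beta_j}*u_j)(\w_j^T\x)$. Convolution with $c_\beta$ maps $L_2(\mathbb R)$ boundedly into $H^{2q}(\mathbb R)$. Therefore
\[
\|Tu\|_{H^{2q}(\cX)}\le C\lambda^{-1}\|u\|_2.
\]
In particular, $G\ge\|f_0\|_2^2/(1+\|T\|)\ge c\lambda$ and $\|f_0\|_{H^{2q}}\le C\|f_0\|_2\le C\lambda^{-1}\|b\|_2$. From $b=f_0-Tb$ we get $\|b\|_{H^{2q}}\le C\lambda^{-1}\|b\|_2$. The Sobolev interpolation inequality then gives $\|b\|_{H^1}\le C\lambda^{-1/(2q)}\|b\|_2$.

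The kernel is an even Lipschitz function of $\x-\x'$. Its derivative is bounded and odd, so $\langle b,\partial_1Tb\rangle=0$. Since $\partial_1f_0=f_0$,
\begin{equation}
G=\langle b,\partial_1f_0\rangle=\langle b,\partial_1b\rangle\le C\lambda^{-1/(2q)}\|b\|_2^2.
\label{equ:antisym}
\end{equation}

To pass to $P$, put $b_P=(I+T_P)^{-1}f_0$ and $h_P=T_Pb_P=f_0-b_P$. The function $h_P$ minimizes $\|f_0-h\|_P^2+\|h\|_\cH^2$, so $\|b_P\|_P^2+\|h_P\|_\cH^2\le CG$. Applying $(I+T)^{-1}$ to $f_0=b_P+T(p_Xb_P)$ gives $\|b\|_2\le C\|b_P\|_P$. By (\ref{equ:antisym}),
\[
\|b_P\|_P^2\ge c\lambda^{1/(2q)}G.
\]

\medskip
\emph{Step 4: proof of part 1.} Let $\lambda_*=n^{-q/(q+1)}$. For $\lambda\le\lambda_*$, the claim is (\ref{equ:variance}). Let $\lambda>\lambda_*$. By (\ref{equ:meanvar}),
\[
\Delta:=\bar f-h_P=(I+\hat\Sigma)^{-1}\xi,\qquad\xi=\frac1{n_B}\sum_ib_P(\X_i)K_{\X_i}-T_Pb_P,
\]
and $\E\|\xi\|_\cH^2\le\|b_P\|_P^2/(n_B\lambda)$. On $\mathcal E$,
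\[
\|\Delta\|_P^2+\|\Delta\|_\cH^2=\langle\Delta,(I+\Sigma)\Delta\rangle_\cH\le2\langle\Delta,(I+\hat\Sigma)\Delta\rangle_\cH\le2\|\xi\|_\cH^2.
\]
By Markov's inequality, the left side is at most $\|b_P\|_P^2/4$ with probability at least $1/2$, for large $n$ and uniformly in $\vartheta$. On that event, $\|\bar f-f_0\|_P\ge\|b_P\|_P/2$ and $\|\bar f\|_\infty^2\le\|\bar f\|_\cH^2/\lambda\le CG/\lambda$. Since $G/\lambda\ge c$,
\[
\int\min\{1,(\bar f-f_0)^2\}\,dP\ge\frac{\|\bar f-f_0\|_P^2}{\max(1,\|\bar f-f_0\|_\infty^2)}\ge\frac{c\lambda\|b_P\|_P^2}{G}\ge c\lambda_*^{1+1/(2q)}.
\]
The last expression equals $cn^{-(2q+1)/(2q+2)}$, and (\ref{equ:clip}) applies.

\medskip
\emph{Step 5: proof of part 2.} Put $\epsilon=n^{-2q/(2q+1)}$. Let $P_n$ be the mixture of the uniform laws on $\rho\cX$ and on $\cX$, with weights $1-\epsilon$ and $\epsilon$. Its density is at most $p_{\max}$, and at least $2^{-p}$ on $\rho\cX$. For $\lambda\le8\epsilon$, inequality (\ref{equ:variance}) gives a risk of at least $c\epsilon^{-1/(2q)}/n=c\epsilon$.

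For $\lambda>8\epsilon$, equation (\ref{equ:meanvar}) gives $\|\bar f\|_\infty\le(n_B\lambda)^{-1}\sum_i|f_0(\X_i)|$. The mean of this bound is at most $\|f_0\|_\infty/8$, so $\|\bar f\|_\infty\le\|f_0\|_\infty/4$ with probability at least $1/2$. The set where $|f_0|\ge\|f_0\|_\infty/2$ has $P_n$-measure at least $c\epsilon$. By (\ref{equ:clip}), the risk is again at least $c\epsilon$. \qed

\end{document}
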